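\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath,booktabs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\Cost}{\mathcal{C}_n}

\title{A Free Lunch for Stochastic Gradient Langevin Dynamics,\\ in One Dimension Only}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minibatch size in stochastic gradient Langevin dynamics (SGLD) may depend on the current state. We determine how much can be gained from this freedom when the step size and the minibatch rule are chosen with full knowledge of the $n$ data points. For regular posteriors with one parameter, the optimal number of gradient evaluations needed to reach and keep a fixed total variation accuracy is of order exactly $n^{1/3}$. It is attained by taking the minibatch size roughly proportional to the posterior density. With three or more parameters, every rule needs order $n/\delta$ evaluations for accuracy $\delta$, and a constant minibatch size achieves this up to a factor $\log(1/\delta)$. With two parameters the same lower bound holds up to a factor $\log^2 n$. In contrast to \cite{PSZ24}, our lower bounds concern the error of a \textit{single} chain and are not restricted to exponential families.
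\end{abstract}

\section{Introduction}

SGLD \cite{WT11} makes each step of a Langevin sampler cheap by estimating the gradient from a minibatch of the $n$ data points. Pillai, Smith and Zaman \cite{PSZ24} showed that this saving is paid for in accuracy. For one-dimensional exponential families, they compared SGLD with a second chain whose minibatches are slightly biased. After $o(n)$ gradient evaluations, at least one of the two chains is far from its own target. They bound a sum of two errors because one chain might be right by accident.

Their definition of SGLD allows the minibatch size to be a function $m(\theta)$ of the current state. This paper asks whether such a function can make the accident happen on purpose. We let the user choose the step size and $m(\cdot)$ after any pre-calculation whatsoever. In return, the chain must come within total variation distance $\delta$ of the posterior from every starting point near the mode, and must stay there forever. Let $\Cost(\delta)$ be the smallest number of gradient evaluations needed to get there. Theorems \ref{ThmOne} and \ref{ThmHigh} give the following orders, for $\delta$ fixed in the first row and $\delta\ge n^{-1/2}\log n$ in the others:
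\begin{center}
\begin{tabular}{lll}
\toprule
Dimension & Lower bound & Upper bound\\
\midrule
$d=1$ & $n^{1/3}$ & $n^{1/3}$\\
$d=1$, constant $m$ only & $n/\delta$ & $(n/\delta)\log(1/\delta)$\\
$d=2$ & $n/(\delta\log^2 n)$ & $(n/\delta)\log(1/\delta)$\\
$d\ge3$ & $n/\delta$ & $(n/\delta)\log(1/\delta)$\\
\bottomrule
\end{tabular}
\end{center}

Informally, minibatch noise acts as a driftless diffusion with variance proportional to $1/m(\theta)$. Such a diffusion preserves the measure $m(\theta)\,d\theta$. If $m$ is proportional to the posterior density, the noise therefore causes no bias and even speeds up mixing. The obstacle is that $m$ cannot fall below $1$, so the chain makes long excursions into the tails. On the line these can be made to occupy a negligible fraction of the time. In higher dimensions they cannot, because there are nonconstant subharmonic functions that grow at most logarithmically.

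Our results differ from \cite{PSZ24} in two ways. First, they settle when a second chain is needed. A single-chain bound of order $n^{1-o(1)}$ is false in dimension one and true in every higher dimension. Second, they identify the long-run rate. After $k$ epochs, the lower bound stated in Theorem 2 of \cite{PSZ24} is $o((kn)^{-1/2})$. Under our notion of accuracy, the best error for $d\ge3$, or for $d=1$ with constant $m$, is $1/k$ up to a logarithm, until it nears $n^{-1/2}$.

We briefly describe other related work. The bias of SGLD was expanded in the step size in \cite{VZT16}. Sekkat and Stoltz \cite{SS21} observed that the leading term involves derivatives of the noise covariance, so that more noise need not obviously mean more bias. That cancellation is the one we exploit for $d=1$ and must control for $d\ge2$. The effect of state-dependent noise on stationary laws has also been studied for stochastic gradient descent \cite{MZLU21}.

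The cost of SGLD was compared with that of full-gradient methods through upper bounds on errors in \cite{NDH17}, and more recently in \cite{MNS26}. Upper bounds on the bias that are linear in the step size appear in \cite{LW25,PW26}. On the negative side, \cite{BDM18} showed that SGLD with step size of order $1/n$ and a fixed minibatch size has an invariant law far from the posterior. The bounds of \cite{JPS20} cover general subsampling chains and are strongest for reversible ones. The oracle lower bounds of \cite{CBL22,CCDR26} cover all algorithms, but for a worst-case target and noise. Ours hold for every regular dataset, even when the tuning depends on it. To our knowledge, none of this work optimizes over state-dependent minibatch sizes.

Two of our ingredients are classical: the speed measure of a one-dimensional diffusion, and Lamperti's use of radial test functions for zero-drift random walks (see \cite{MPW17}). The main technical difficulty is that a small minibatch produces jumps that are large and far from Gaussian. Such jumps need not increase a subharmonic function on average. Section \ref{SecTest} deals with this.

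\section{Notation and Generic Bounds}

We set up the algorithm and prove three bounds that hold in every dimension.

\subsection{Basic Notation}

Write $\jb{x}=(1+|x|^2)^{1/2}$, $\mu(f)=\int f\,d\mu$ and $\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$. The letters $U$ and $W$ denote independent standard Gaussian vectors.

Fix data $X_1,\dots,X_n$, a likelihood $p(\cdot\mid\theta)$ and a prior $p$ on $\R^d$. Put
\[
\ell_i(\theta)=-\log p(X_i\mid\theta)-\tfrac1n\log p(\theta),\qquad
\bar\ell=\frac1n\sum_i\ell_i,\qquad g_i=\nabla\ell_i-\nabla\bar\ell,
\]
and let $\Sigma(\theta)=\frac1n\sum_i g_i(\theta)g_i(\theta)^\top$. Throughout, the following hold for some $\Lambda\ge1$.

\begin{assumption}\label{AssPost}
The function $\bar\ell$ is convex and $C^2$, with minimizer $\hat\theta$. Its Hessian is $\Lambda$-Lipschitz, is at most $\Lambda I$ everywhere, and is at least $I/\Lambda$ at $\hat\theta$.
\end{assumption}

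\begin{assumption}\label{AssNoise}
For all $\theta$,
\[
\Sigma(\theta)\succeq I/\Lambda,\qquad \frac1n\sum_i|g_i(\theta)|^4\le\Lambda,\qquad
\frac1n\sum_i|g_i(\theta)-g_i(\hat\theta)|^2\le\Lambda|\theta-\hat\theta|^2 .
\]
\end{assumption}

These cover typical data from Gaussian location, Bernoulli, multinomial and logistic regression models; see Appendix \ref{AppVerify}. Unless we say otherwise, positive constants $c,C,h_0,\delta_0$ depend only on $d$ and $\Lambda$, and $n$ exceeds such a constant. The values of $c$ and $C$ may change from line to line.

\subsection{SGLD with a State-Dependent Minibatch Size}

A \textit{tuning} is a number $h>0$ together with a bounded measurable function $m:\R^d\to\{1,2,\dots\}$. Both may depend arbitrarily on the data. The SGLD update is
\[
\theta\ \mapsto\ \theta-\frac{h}{m(\theta)}\sum_{j=1}^{m(\theta)}\nabla\ell_{E[j]}(\theta)+\sqrt{2h/n}\;U,
\]
where the $E[j]$ are i.i.d.\ uniform on $\{1,\dots,n\}$. This is Example 1 of \cite{PSZ24} with step size $\epsilon=2h/n$ and the usual variance $\epsilon$ for the injected noise.

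We work on the scale of the posterior. Let $\Gamma=\Sigma(\hat\theta)^{-1}$ and $x=\sqrt n\,\Gamma^{1/2}(\theta-\hat\theta)$. The posterior becomes $\pi\propto e^{-V}$ with $V(x)=n(\bar\ell(\theta)-\bar\ell(\hat\theta))$. Denote the rescaled chain by $(Z_t)$ and its kernel by $K$. From $Z_0=x$, one step is
\begin{equation}\label{EqStep}
Z_1=Y+s\,\xi,\qquad Y=x-hb(x)+\sqrt{2h}\,\Gamma^{1/2}U,
\end{equation}
where
\[
b=\Gamma\nabla V,\qquad S=h\sqrt n,\qquad s=s(x)=\frac{S}{\sqrt{m(x)}},\qquad
\xi=-\frac1{\sqrt m}\sum_{j=1}^m\Gamma^{1/2}g_{E[j]}(\theta).
\]
Thus $s$ is the size of the minibatch noise, and $S$ is its size when $m=1$. Let $K_0$ be the full-gradient kernel $x\mapsto\mathcal L(Y)$. Then
\begin{equation}\label{EqSplit}
Kf(x)=K_0f(x)+\E\,G_xf(Y),\qquad\text{where }G_xf(y)=\E f(y+s\xi)-f(y).
\end{equation}

Assumption \ref{AssPost} gives
\begin{equation}\label{EqDrift}
|b(x)|\le C|x|,\qquad |b(x)|^2\le C\,x\cdot\nabla V(x),\qquad x\cdot\nabla V(x)\ge c\min(|x|^2,\sqrt n|x|).
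\end{equation}
In particular $c\min(|x|^2,|x|)\le V(x)\le C|x|^2$. So each moment of $\pi$ is bounded, and its density lies in $[c,C]$ on $\{|x|\le2\}$. Since $V$ is within $C|x|^3/\sqrt n$ of its quadratic Taylor polynomial,
\begin{equation}\label{EqLaplace}
\tv{\pi-N(0,\nabla^2V(0)^{-1})}\le Cn^{-1/2}.
\end{equation}
Integration by parts gives $\pi(x\cdot b)=\operatorname{tr}\Gamma$, and hence $\pi(|b|^2)\ge c$.

By Assumption \ref{AssNoise}, $\xi$ is centered, its covariance $\Sigma_x$ lies between $cI$ and $CI$, and
\begin{equation}\label{EqNoise}
\omega(x):=\|\Sigma_x-I\|\le C\min\Big(1,\frac{|x|}{\sqrt n}\Big),\qquad \E|\xi|^4\le C,\qquad \P[e\cdot\xi\ge c]\ge c
\end{equation}
for every unit vector $e$. The last bound is the Paley--Zygmund inequality for $(e\cdot\xi)_+$, whose mean $\frac12\E|e\cdot\xi|$ is at least $c$ by H\"older's inequality.

\begin{defn}
Let $B=\{|x|\le1\}$. A tuning is \textit{$\delta$-accurate from time $T\ge1$} if $\tv{K^t(x,\cdot)-\pi}\le\delta$ for all $x\in B$ and all $t\ge T$. Its \textit{cost} is then
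\[
\sup_{x\in B}\E_x\sum_{t<T}m(Z_t).
\]
We write $\Cost(\delta)$ for the infimum of the cost over all such tunings and times.
\end{defn}

The cost is at most $T\max m$, which is the measure of work used in \cite{PSZ24}. Our upper bounds also hold for that larger quantity.

\subsection{Generic Bounds}

\begin{lemma}\label{LemInv}
There is $h_0\in(0,1]$ with $h_0|b(x)|\le|x|/2$ such that the following hold.
\begin{enumerate}
\item[(a)] A $\delta$-accurate tuning, $\delta<1$, has an invariant law $\tpi$, and $\tv{\tpi-\pi}\le\delta$.
\item[(b)] A tuning with $h\le h_0$ has an invariant law $\tpi$, and $\tpi(x\cdot\nabla V)\le C(1+\sup s^2/h)$. In particular $\tpi$ has a finite first moment.
\item[(c)] If $\tpi$ is invariant and $e(x)=\tv{K^T(x,\cdot)-\pi}$, then $\tv{K^t(x,\cdot)-\pi}\le e(x)+2\tpi(e)$ for all $t\ge T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The kernel has a density that is bounded below on compact subsets of $\R^d\times\R^d$. So the chain is irreducible and aperiodic, and compact sets are small. By \cite[Chapters 13 and 18]{MT09}, either $K^t(x,\cdot)$ converges in total variation to a unique invariant law, or its mass on every compact set tends to $0$. This gives (a).

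For $f(x)=x^\top\Gamma^{-1}x$ and small $h$, \eqref{EqStep} and \eqref{EqDrift} give $Kf-f\le-h\,x\cdot\nabla V+C(h+s^2)$. Part (b) follows from the drift criterion and the comparison theorem \cite[Chapters 11 and 14]{MT09}. For (c), note that $\tv{\tpi-\pi}\le\tpi(e)$ and that $\tv{K^t(x,\cdot)-\tpi}$ is nonincreasing in $t$.
\end{proof}

When $\tpi$ exists, we measure its bias and the amount of noise near the mode by
\[
\beta=\tv{\tpi-\pi},\qquad D=\tpi\big(\min(s^2,1)\one_B\big).
\]
We start with a crude bound.

\begin{lemma}\label{LemCrude}
If $\beta\le\delta_0$, then $h^2+D\le C\sqrt\beta$.
\end{lemma}

\begin{proof}
The density of $\tpi$ is at most $Ch^{-d/2}$ and $\tpi(B)\ge c$, so $h\le C$. For $R\ge1$ let $f_R(z)=R^2(1-e^{-|z|^2/R^2})$. We claim that
\begin{equation}\label{EqBump}
G_xf_R(y)\ge c\min(s^2,R^2)\qquad\text{for }|y|\le cR.
\end{equation}
By scaling, take $R=1$. For small $y$, Taylor's formula gives $G_xf_1(y)\ge cs^2-Cs^3$, which settles the case $s\le s_0$ for a small constant $s_0$. If $s>s_0$ and $|y|$ is small enough, then $\E f_1(y+s\xi)\ge c$ by \eqref{EqNoise}, while $f_1(y)\le|y|^2$. This proves \eqref{EqBump}.

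Now draw $x$ from $\pi$, so that $x$ and $Y$ have bounded fourth moments. We have
\[
\E|Y|^2-\E|x|^2=h^2\pi(|b|^2),\qquad |f_R(z)-|z|^2|\le|z|^4/R^2,\qquad G_xf_R\ge-R^2.
\]
So \eqref{EqSplit} and \eqref{EqBump} give, for $R\ge C$,
\[
\pi(Kf_R-f_R)\ge ch^2+c(D-\beta)-CR^{-2}.
\]
The left side is at most $2R^2\beta$, because $\tpi(Kf_R-f_R)=0$. Optimizing over $R$ completes the proof.
\end{proof}

We take $\delta_0$ small enough that $\beta\le\delta_0$ forces $h\le h_0$. The next lemma reduces all of our lower bounds to upper bounds on $D$.

\begin{lemma}\label{LemCost}
If $\beta\le\delta_0$, then $\tpi(m\one_B)\ge cS^2/D$. A $\delta_0$-accurate tuning has cost at least
\[
\frac{cS^2}{D(h+D)}.
\]
\end{lemma}

\begin{proof}
Let $B'=B\cap\{s\le1\}$. By Lemma \ref{LemCrude}, $\tpi(B')\ge\pi(B)-\beta-D\ge c$ if $\delta_0$ is small. Since $m=S^2/s^2$, Cauchy--Schwarz gives $\tpi(B')^2\le D\,\tpi(m\one_B)/S^2$. This is the first claim.

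Next we bound $T$. Fix a smooth $f:\R^d\to[0,1]$ that vanishes on $\{|x|\le1/2\}$ and equals $1$ outside $B$. On $B$ we have $|Kf-f|\le C(h+\min(s^2,1))$. Start the chain from $\tpi$ and stop it when it leaves $B$. Optional stopping gives
\[
\P[\,|Z_0|\le1/2,\ Z_T\notin B\,]\le\sum_{t<T}\E\big[(\one_B|Kf-f|)(Z_t)\big]\le CT(h+D).
\]
By accuracy, the left side is at least $(\pi(|x|\le1/2)-\delta_0)(\pi(B^c)-\delta_0)\ge c$. So $T\ge c/(h+D)$.

Finally, the times $t<N$ with $Z_t\in B$ can be covered greedily by at most $\lceil N/T\rceil$ blocks of length $T$. Each block begins at a stopping time at which the chain is in $B$. Hence $N\tpi(m\one_B)$ is at most $\lceil N/T\rceil$ times the cost. Letting $N\to\infty$ shows that the cost is at least $T\tpi(m\one_B)$.
\end{proof}

\section{The Optimal Cost of SGLD}

We give the construction for $d=1$ and prove that it is optimal. We then turn to $d\ge2$.

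\subsection{Minibatch Construction in One Dimension}\label{SecCon}

Let $d=1$. For this construction only, rescale $x$ by a constant so that $V''(0)=1$. This multiplies $b$, $\Gamma$, $S$ and the radius of $B$ by factors in $[c,C]$, and preserves \eqref{EqStep}--\eqref{EqNoise}.

Fix $\alpha\in(0,1)$; constants in this subsection may also depend on $\alpha$. Let $\varphi$ be the standard normal density, and let $\kappa$ be the probability density proportional to $\jb{x}^{-3/2}$. For $\eta\in(0,1]$ define
\begin{equation}\label{EqRule}
q=(1-\alpha)\varphi+\alpha\kappa,\qquad m(x)=\big\lceil S^2q(x)/\eta^2\big\rceil .
\end{equation}
The heavy tail of $q$ keeps the jumps from far-away points $x$ small compared with $|x|$. Indeed, with $\sigma(x)=\eta/\sqrt{q(x)}$,
\begin{equation}\label{EqSize}
s^2\le\sigma^2\le C\eta^2\jb{x}^{3/2}\ \text{ everywhere},\qquad s^2\ge\sigma^2/2\ge c\eta^2\jb{x}^{3/2}\ \text{ on }\{m>1\}.
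\end{equation}
We will compare $K$ with the kernel $Q_\eta(x,\cdot)=N(x,\sigma(x)^2)$, which does not depend on $n$. The comparison is only good for a bounded number of steps. The following lemma controls the long run, and is the source of the exponent $1/3$.

\begin{lemma}\label{LemTail}
Suppose that $h\le\min(h_0,\eta^2)$ and $S\ge2\sqrt h$. For the rule \eqref{EqRule} and all $R\ge2$,
\[
\tpi(|x|>R)\le CR^{-1/4}+\frac{C}{S\sqrt h}.
\]
Moreover, $Q_\eta$ has an invariant law $\nu_\eta$ with $\nu_\eta(|x|>R)\le CR^{-1/4}$. The constants do not depend on $\eta$.
\end{lemma}

\begin{proof}
Write $Z_1=y+N$, where $y=x-hb(x)$ and $N$ is centered. Then $|x|/2\le|y|\le|x|$. Treating $|N|\le\jb y/2$ and $|N|>\jb y/2$ separately in Taylor's formula gives
\[
\E\jb{y+N}-\jb y\le C\,\frac{\E N^2+\E N^4}{\jb y^3}\le C\eta^2,
\]
where the last step uses \eqref{EqSize} and $h\le\eta^2$.

If $|x|\ge2$, then \eqref{EqNoise} shows that $\jb{y+N}\ge\jb y+cs$ with probability at least $c$. By \eqref{EqSize} we may assume $cs\le\jb x$. Let $F$ be concave and increasing on $[1,\infty)$, with $F'\le1$ and $|F''|$ nonincreasing. Comparing $F$ with its tangent line at $\jb y$ yields
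\begin{equation}\label{EqConcave}
\E F(\jb{Z_1})\le F(\jb y)+C\eta^2-cs^2|F''(2\jb x)|\,\one_{\{|x|\ge2\}}.
\end{equation}
Put $\rho=S/\sqrt h$, so that $2\le\rho\le C\sqrt n$. We integrate \eqref{EqConcave} against $\tpi$ for three choices of $F$, using $F(\jb y)\le F(\jb x)$.
\begin{enumerate}
\item Take $F(z)=z^{3/4}$. On $\{m>1,\,|x|\ge2\}$ the subtracted term is at least $c\eta^2|x|^{1/4}$. Hence $\tpi(m>1,\,|x|>R)\le CR^{-1/4}$.
\item Take $F(z)=\rho(1-e^{-z/\rho})$. On $\{m=1,\,2\le|x|\le\rho\}$ the subtracted term is at least $cS^2/\rho=cS\sqrt h$. Hence this set has mass at most $C/(S\sqrt h)$.
\item Take $F(z)=z$. On $\{|x|>\rho\}$, \eqref{EqDrift} gives $\jb x-\jb y\ge ch\rho=cS\sqrt h$. Hence this set also has mass at most $C/(S\sqrt h)$.
\end{enumerate}
These three sets cover $\{|x|>R\}$.

For $Q_\eta$, the same proof gives \eqref{EqConcave} with $y=x$ and $s=\sigma$. The first choice of $F$ is then a drift condition, which gives both the existence of $\nu_\eta$ and its tail bound.
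\end{proof}

\begin{lemma}\label{LemSpeed}
As $\eta\to0$, we have $\tv{\nu_\eta-q}\to0$.
\end{lemma}

\begin{proof}
Let $\zeta$ be a centered Gaussian variable whose variance is drawn uniformly from $[0,1]$. It has a bounded continuous density. Draw $Z\sim\nu_\eta$ independently and put $Z^*=Z+\sigma(Z)\zeta$.

We first show that $\tv{\mathcal L(Z^*)-\mathcal L(Z)}\to0$. Fix $j$ and realize $Z$ as step $j$ of a stationary $Q_\eta$-chain. Condition on the starting point $x$. Divide the $j$ increments of the chain, and also $Z^*-Z$, by $\sigma(x)$. As $\eta\to0$, their joint density converges pointwise to that of $j$ standard Gaussians and an independent $\zeta$, uniformly for $x$ in compact sets. The laws $\nu_\eta$ are tight by Lemma \ref{LemTail}, so Scheff\'e's lemma gives
\[
\limsup_{\eta\to0}\tv{\mathcal L(Z^*)-\mathcal L(Z)}\le\tv{\mathcal L(\sqrt jW+\zeta)-\mathcal L(\sqrt jW)}.
\]
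The right side tends to $0$ as $j\to\infty$.

Now fix $J=[-R,R]$ with $R\ge1$. For a Borel set $A\subset J$, let $\chi=\one_A-\frac{q(A)}{q(J)}\one_J$. Since $\int\chi q=0$, the function $F(x)=\frac12\int|x-u|\chi(u)q(u)\,du$ is bounded, and $F''=\chi q$. The heat equation gives
\[
Q_\eta F(x)-F(x)=\tfrac12\sigma(x)^2\,\E\big[(\chi q)(x+\sigma(x)\zeta)\big].
\]
Integrating against $\nu_\eta$, we find $\E[\chi(Z^*)q(Z^*)/q(Z)]=0$.

On $\{|Z|\le2R\}$ we have $|q(Z^*)/q(Z)-1|\le C_R\,\eta|\zeta|$. On $\{|Z|>2R\}$ this quantity is at most $C|Z|^{3/2}$, while
\[
\P[Z^*\in J\mid Z]\le C(\sigma(Z)/|Z|)^6\le C\eta^6|Z|^{-3/2}.
\]
Therefore $\E\chi(Z^*)\to0$, and so $\nu_\eta(\chi)\to0$, uniformly in $A$. This says that
\[
\sup_{A\subset J}\big|\nu_\eta(A)-q(A)\nu_\eta(J)/q(J)\big|\to0.
\]
Let $R\to\infty$ and use tightness again.
\end{proof}

\subsection{Proof of Main Result: One Dimension}

\begin{thm}\label{ThmOne}
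Let $d=1$ and $0<\delta\le\delta_0$. There are $C(\delta)$ and $n_0(\delta)$, depending only on $\delta$ and $\Lambda$, such that for $n\ge n_0(\delta)$,
\[
c\,n^{1/3}\le\Cost(\delta)\le C(\delta)\,n^{1/3}.
\]
The upper bound is attained by the rule \eqref{EqRule}, with $h$ of order $n^{-1/3}$ and $T$ independent of $n$. This tuning uses the data only through $\hat\theta$, $\bar\ell''(\hat\theta)$ and $\Sigma(\hat\theta)$.
\end{thm}

\begin{proof}
We begin with the upper bound, in the coordinates of Section \ref{SecCon}. Set $\alpha=\delta/20$ and choose the following in order, independently of $n$:
\begin{enumerate}
\item $\eta$ with $\tv{\nu_\eta-q}\le\alpha$, by Lemma \ref{LemSpeed};
\item $R\ge2$ such that $B\subset[-R,R]$ and the term $CR^{-1/4}$ in Lemma \ref{LemTail} is at most $\alpha/2$;
\item $T$ with $\tv{Q_\eta^T(x,\cdot)-\nu_\eta}\le\alpha$ for all $|x|\le R$;
\item $R'\ge R$ such that a $Q_\eta$-chain started in $[-R,R]$ stays in $[-R',R']$ for $T$ steps with probability at least $1-\alpha$.
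\end{enumerate}
The third choice is possible by Dini's theorem. Indeed, $Q_\eta$ has a positive density, so these distances decrease to $0$, and they are continuous in $x$.

Let $h=an^{-1/3}$, with $a$ to be chosen. Then $S\to\infty$ and $S\sqrt h\ge ca^{3/2}$. We use the mean central limit theorem \cite{Gol10}: a standardized sum of $m$ i.i.d.\ variables with standardized third absolute moment $\gamma_3$ is within $\gamma_3/\sqrt m$ of $N(0,1)$ in Wasserstein-$1$ distance. Adding independent $N(0,2h\Gamma)$ noise turns a Wasserstein distance $w$ into a total variation distance of at most $Cw/\sqrt h$. Hence
\[
\tv{K(x,\cdot)-N(x-hb(x),\,2h\Gamma+s^2\Sigma_x)}\le\frac{Cs}{\sqrt{mh}}=\frac{Cs^2}{S\sqrt h}\le C\sigma(x)^2a^{-3/2}.
\]
Uniformly on $[-R',R']$ we have $hb\to0$, $s\to\sigma$ and $\Sigma_x\to1$ as $n\to\infty$. Taking $a$ and then $n$ large therefore gives $\tv{K(x,\cdot)-Q_\eta(x,\cdot)}\le\alpha/T$ on $[-R',R']$. By Lemma \ref{LemTail}, it also gives $\tpi(|x|>R)\le\alpha$.

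Coupling the two chains step by step, $\tv{K^T(x,\cdot)-Q_\eta^T(x,\cdot)}\le2\alpha$ for $|x|\le R$. Also $\tv{q-\varphi}\le\alpha$, and $\tv{\varphi-\pi}\le\alpha$ by \eqref{EqLaplace}. In the notation of Lemma \ref{LemInv}(c), $e\le6\alpha$ on $[-R,R]$ and $\tpi(e)\le7\alpha$. So the tuning is $20\alpha$-accurate from time $T$. Its cost is at most
\[
T\max m\le T(1+S^2\max q/\eta^2)\le C(\delta)n^{1/3}.
\]

For the lower bound, consider any $\delta_0$-accurate tuning and take $f(z)=\jb z$. Since $f$ is convex and $1$-Lipschitz, $K_0f-f\ge-h|b|$ and $G_xf\ge0$. By strict convexity and \eqref{EqNoise}, $G_xf(y)\ge c\min(s^2,1)$ for $|y|\le2$. For $x\in B$ we have $\P[|Y|\le2]\ge c$. Integrating \eqref{EqSplit} against $\tpi$, and using \eqref{EqDrift} and Lemma \ref{LemInv}(b),
\[
cD\le h\,\tpi(|b|)\le Ch(1+S^2/h)^{1/2}\le C(h+S\sqrt h).
\]
By Lemma \ref{LemCost}, the cost is at least $cS^2/(h^2+S^2h)\ge c\min(n,1/h)$. Since $h,D\le1$, it is also at least $cS^2=ch^2n$. The first bound suffices when $h\le n^{-1/3}$, and the second suffices otherwise.
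\end{proof}

\begin{remark}[Why Is This Consistent with \cite{PSZ24}?]
Theorem 1 of \cite{PSZ24} runs two chains with the same tuning and different targets. In our construction, the location of the posterior is carried by $m(\cdot)$. Their coupling then shows that, at time $T$, the chain with biased minibatches is also close to the \textit{unperturbed} posterior. Nearly all of their sum of errors comes from that second chain.
\end{remark}

\subsection{Test Functions in Higher Dimensions}\label{SecTest}

Let $d\ge2$ and $h\le h_0$. Fix the current state $x$, and hence $s$, $\omega$ and the law of $\xi$. For $y\in\R^d$ write $r=\jb y+s$. Put $L=\log n$ if $d=2$, and $L=1$ otherwise. Our main test function is
\[
f(z)=R^2f_*(z/R),\qquad f_*(z)=\begin{cases}\log(1+|z|^2),&d=2,\\ 2-2/\jb z,&d\ge3,\end{cases}
\]
where $R$ is a large constant fixed at \eqref{EqPositive} below. A direct calculation gives $\Delta f>0$. So Gaussian noise of any size increases $f$ on average. We first bound how far minibatch noise can fall short of this.

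We use the nonuniform Berry--Esseen theorem of Rotar' \cite{Rot70}. Let $\xi'$ be $m^{-1/2}$ times a sum of $m$ i.i.d.\ centered vectors with covariance $I$ and third absolute moment $\gamma_3$. Then for every convex Borel set $A$,
\begin{equation}\label{EqRotar}
|\P[\xi'\in A]-\P[W\in A]|\le\frac{C(d)\,\gamma_3}{\sqrt m\,(1+\operatorname{dist}(0,\partial A))^3}.
\end{equation}

\begin{lemma}\label{LemMainTest}
For all $y$,
\[
G_xf(y)\ge c\min(s^2,1)\one_{\{|y|\le2\}}-CL\,\mathcal E,\qquad\text{where }\mathcal E=\frac{s^4}{Sr^3}+\omega\,\frac{s^2}{r^2}.
\]
\end{lemma}

\begin{proof}
By the heat equation,
\[
\E f(y+sW)-f(y)=\frac12\int_0^{s^2}\E\Delta f(y+\sqrt vW)\,dv\ge c\min(s^2,1)\one_{\{|y|\le2\}}.
\]
It remains to show that $|\E f(y+s\xi)-\E f(y+sW)|\le CL\mathcal E$. Recall that $m^{-1/2}=s/S$.

Suppose first that a function $g$ satisfies $\|\nabla^kg\|_\infty\le Cr^{-k}$ for $k=2,3$. Replace the $m$ summands of $\xi$, one at a time, by Gaussians with the same covariance. This changes $\E g(y+s\xi)$ by at most $Cm^{-1/2}(s/r)^3$. Interpolating the covariance from $\Sigma_x$ to $I$ changes it by at most $C\omega(s/r)^2$. The total is at most $C\mathcal E$. If $r\le8$, we apply this with $g=f$ and are done.

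Suppose that $r>8$. Write $f(z)=F(|z|)$, so that $F(0)=0$, $F'\ge0$ and $|F^{(k)}(u)|\le C\jb u^{-k}$ for $k=1,2,3$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/4]$ and equals $1$ on $[1/2,\infty)$. The previous paragraph applies to $g(z)=\int_0^{|z|}\chi(u/r)F'(u)\,du$. The error coming from $f-g$ is at most
\begin{equation}\label{EqLayer}
\int_0^{r/2}F'(u)\,\big|\P[\xi\in A_u]-\P[W\in A_u]\big|\,du,\qquad A_u=\{w:|y+sw|\le u\}.
\end{equation}
Since $|y|\ge r-s-1$, every $w\in A_u$ with $u\le r/2$ satisfies
\begin{equation}\label{EqFar}
1+|w|\ge r/(4s).
\end{equation}
Applying \eqref{EqRotar} to $\Sigma_x^{-1/2}\xi$ gives
\[
|\P[\xi\in A_u]-\P[\Sigma_x^{1/2}W\in A_u]|\le Cm^{-1/2}(s/r)^3.
\]
The densities of $\Sigma_x^{1/2}W$ and $W$ differ by at most $C\omega e^{-c|w|^2}$. By \eqref{EqFar}, this integrates over $A_u$ to at most $C\omega(s/r)^2$. So the difference of probabilities in \eqref{EqLayer} is at most $C\mathcal E$.

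For $d\ge3$, $F$ is bounded and we are done. For $d=2$, the range $u\le n$ contributes at most $C\mathcal E\log n$. On the range $n<u\le r/2$, we instead bound both probabilities by $C(s/r)^4$, using \eqref{EqFar} and fourth moments. The integral of $F'$ over this range is at most $Cr/n\le Cr/S$. Its contribution is therefore at most $Cs^4/(Sr^3)$.
\end{proof}

To control $\mathcal E$, we use a second family of test functions,
\[
\psi_\rho(z)=\log(1+\jb z/\rho),\qquad\rho\ge1.
\]
These are nearly convex at distances below $\rho$ and strictly subharmonic beyond. For $1\le k\le4$,
\begin{equation}\label{EqPsiDer}
\|\nabla^k\psi_\rho(z)\|\le\frac{C}{\jb z^{k-1}(\rho+\jb z)}.
\end{equation}

\begin{lemma}\label{LemAuxTest}
There are constants $c_0\le1$ and $A\ge10/c_0$ such that, for all $\rho\ge A\max(S,1)$ and all $y$,
\[
G_x\psi_\rho(y)\ge c\,\frac{s^2}{r^2}\min\Big(\frac r\rho,\frac\rho r\Big)-C\omega\,\frac{s^2}{r^2}\one_{\{r\ge c_0\rho\}}.
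\]
\end{lemma}

\begin{proof}
Since $d\ge2$, there is a unit vector $e$ orthogonal to $y$. Viewing $\jb y$ as the length of $(1,y)\in\R^{d+1}$ gives, for every $v$,
\[
\jb{y+v}-\jb y-\frac{v\cdot y}{\jb y}\ge\frac{(e\cdot v)^2}{2(\jb y+|v|)}.
\]
Taking $v=s\xi$ and using \eqref{EqNoise}, we get $\E\jb{y+s\xi}-\jb y\ge cs^2/r$. The Hessian of $\jb z/\rho-\psi_\rho(z)$ has norm at most $2/\rho^2$. Therefore
\[
G_x\psi_\rho(y)\ge cs^2/(r\rho)-Cs^2/\rho^2.
\]
For a small enough $c_0$, this proves the lemma when $r<c_0\rho$.

Now let $r\ge c_0\rho$. Then $s$ and $1$ are at most $r/10$, so $|y|\ge4r/5$. The constants below may depend on $c_0$, but not on $A$. From $\Delta\jb y\ge1/\jb y$ and $|\nabla\jb y|\le1$,
\[
\Delta\psi_\rho(y)\ge\frac{\rho}{\jb y(\rho+\jb y)^2}\ge\frac{c\rho}{r^3}.
\]
Expand $\psi_\rho(y+v)$ to second order in $v$. By \eqref{EqPsiDer}, the remainder is at most $C|v|^3/r^3$ in absolute value when $|v|\le r/2$. Otherwise it is at most $C(|v|/\rho+|v|^2/r^2)\le C|v|^4/(\rho r^3)$. Taking $v=s\xi$ and using $s\le\rho$,
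\[
G_x\psi_\rho(y)\ge\frac{cs^2\rho}{r^3}-C\omega\frac{s^2}{r^2}-\frac{Cs^3}{r^3}.
\]
Since $s\le\rho/A$, the first term absorbs the last when $A$ is large.
\end{proof}

\subsection{Proof of Main Result: Higher Dimensions}

\begin{thm}\label{ThmHigh}
Let $d\ge2$, with $L=\log n$ if $d=2$ and $L=1$ otherwise.
\begin{enumerate}
\item[(a)] For every tuning with an invariant law $\tpi$, and with $\bar m=\tpi(m)$ its average minibatch size,
\[
\tv{\tpi-\pi}\ge\frac cL\min\Big(1,\ h+\frac{hn}{\bar m}\Big)-\frac1{\sqrt n}.
\]
\item[(b)] For $n^{-1/2}\log n\le\delta\le\delta_0$,
\[
\frac{c\,n}{L^2\delta}\le\Cost(\delta)\le\frac{Cn}{\delta}\log\frac1\delta .
\]
\end{enumerate}
Both statements also hold for $d=1$, with $L=1$, if only constant $m$ is allowed.
\end{thm}

\begin{proof}
The upper bound is proved in Appendix \ref{AppConst}. For the lower bounds we may assume $\beta\le\delta_0$, and so $h\le h_0$. Put $\beta'=\beta+n^{-1/2}$. We will show that
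\begin{equation}\label{EqGoal}
h^2+D\le CLh\beta'.
\end{equation}
Part (a) follows, because $D\ge ch^2n/\bar m$ by Lemma \ref{LemCost}. For a $\delta$-accurate tuning, \eqref{EqGoal} gives $D\le CLh\delta$ and $h+D\le CLh$. Lemma \ref{LemCost} then gives (b).

\medskip\noindent\textit{Step 1: the full-gradient part.} Let $g$ have bounded derivatives of orders $1$ to $4$. Integration by parts gives $\pi(\operatorname{tr}(\Gamma\nabla^2g)-b\cdot\nabla g)=0$. Given $x$, the third and fourth moment tensors of $Y-x$ are $O(h^2\jb x^4)$. So Taylor's formula gives
\[
\pi(K_0g-g)=\tfrac12h^2\,\pi(b^\top\nabla^2g\,b)+O\big(h^2\|\nabla^3g\|_\infty+h^2\|\nabla^4g\|_\infty\big).
\]
For $g=f$, we have $\nabla^2f(z)=2I+O(|z|/R)$, and the third and fourth derivatives are $O(1/R)$. Since $\pi(|b|^2)\ge c$, we can fix $R$ so that
\begin{equation}\label{EqPositive}
\pi(K_0f-f)\ge ch^2.
\end{equation}
For $g=\psi_\rho$ with $\rho\ge\max(S,1)$, \eqref{EqPsiDer} gives $|\pi(K_0g-g)|\le Ch^2/\rho\le Ch/\sqrt n$.

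Both functions satisfy $|\nabla g(z)|\le C/\jb z$ and $\|\nabla^2g\|\le C$. Together with $|b(x)|\le C|x|$ and $h|b(x)|\le|x|/2$, this gives $\|K_0g-g\|_\infty\le Ch$. This is where at most logarithmic growth is needed. Replacing $\pi$ by $\tpi$ thus changes the integrals above by at most $Ch\beta$.

From now on draw $x\sim\tpi$, and evaluate $r$ and $\mathcal E$ at $y=Y$. By \eqref{EqSplit} and stationarity,
\begin{equation}\label{EqBalance}
\E\,G_xf(Y)\le Ch\beta-ch^2,\qquad \E\,G_x\psi_\rho(Y)\le Ch\beta'.
\end{equation}

\medskip\noindent\textit{Step 2: variation of the covariance.} Take $\rho=A\sqrt n$. On $\{r\ge c_0\rho\}$ we have $s^2/r^2\le h^2$ and $|Y|\ge\sqrt n$. This event therefore has probability at most $\beta+C/n$, and
\[
\E\big[(s/r)^2\one_{\{r\ge c_0\rho\}}\big]\le Ch^2\beta'.
\]
Combining this with Lemma \ref{LemAuxTest} and \eqref{EqBalance} gives
\[
\E\big[(s/r)^2\min(1,r/\sqrt n)\big]\le Ch\beta'.
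\]
Let $r_x=\jb x+s$. The ratios $r/r_x$ and $r_x/r$ are both at most $C(1+|U|)$. So by \eqref{EqNoise},
\[
\E\big[\omega(s/r)^2\bigm| x\big]\le C(s/r_x)^2\min(1,r_x/\sqrt n)\le C\,\E\big[(s/r)^2\min(1,r/\sqrt n)\bigm| x\big].
\]
Hence $\E[\omega(s/r)^2]\le Ch\beta'$.

\medskip\noindent\textit{Step 3: non-Gaussian jumps.} Now take $\rho=A\max(S,1)$. Since $s\le S$ and $s/r\le\min(1,S)$,
\[
\frac{s^2}{Sr}\le\frac\rho r\qquad\text{and}\qquad\frac{s^2}{Sr}\le r\min\Big(\frac1S,S\Big)\le\frac{Ar}{\rho}.
\]
So $s^4/(Sr^3)$ is at most a constant times the positive term in Lemma \ref{LemAuxTest}. By that lemma, \eqref{EqBalance} and Step 2, its expectation is at most $Ch\beta'$. Thus $\E\mathcal E\le Ch\beta'$.

\medskip\noindent\textit{Step 4: conclusion.} For $x\in B$ we have $\P[|Y|\le2\mid x]\ge c$. Lemma \ref{LemMainTest} now gives $\E\,G_xf(Y)\ge cD-CLh\beta'$. Together with \eqref{EqBalance}, this is \eqref{EqGoal}.

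Finally, let $d=1$ with $m$ constant. Then $s$ is constant, and $s\le1$ by Lemma \ref{LemCrude}. Step 1 applies with the function $f_R$ of that lemma in place of $f$. We have \eqref{EqBump} for $|y|\le cR$, and $G_xf_R\ge-Cs^2$ everywhere, with constants independent of $R$. Also $\P[|Y|>cR]\le\beta+CR^{-4}$. For large $R$ and small $\delta_0$, it follows that $\E\,G_xf_R(Y)\ge cs^2\ge cD$. Again \eqref{EqGoal} follows from \eqref{EqBalance}.
\end{proof}

\section{Discussion}

At fixed accuracy, the best-tuned SGLD costs $\Theta(n^{1/3})$ in dimension one and $n^{1-o(1)}$ in every higher dimension. We close with the limits of this result.

\begin{enumerate}
\item \textbf{Pre-Calculations:} The discussion in \cite{PSZ24} asks whether pre-calculations can rescue subsampling. We have answered this for all pre-calculations that act through the step size and the minibatch size, and we do not charge for them. This strengthens the lower bounds. It also means that Theorem \ref{ThmOne} is not a practical recommendation, since a user who knows the mode and curvature could use \eqref{EqLaplace} directly. Control variates \cite{BFFN19} change the gradient estimator itself, and Theorem \ref{ThmHigh} does not apply to them.

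\item \textbf{The Critical Dimension:} For $d=2$, the logarithm enters only through \eqref{EqLayer}. It accounts for a small minibatch sending the chain from far away back to the mode in one jump. We do not know whether discrete data allow a real logarithmic saving.

\item \textbf{Other Parameters:} We have not determined the dependence on $\delta$ in Theorem \ref{ThmOne}, or the dependence on $d$ in Theorem \ref{ThmHigh}. Our lower bounds use an invariant law, so they do not cover decreasing step sizes or chains that are accurate at only one chosen time.
\end{enumerate}

\appendix

\section{Supporting Calculations}

\subsection{Verifying Assumptions \ref{AssPost} and \ref{AssNoise}}\label{AppVerify}

Take a Gaussian prior and i.i.d.\ data from the model at $\theta_0$. In both examples below, the assumptions hold for a fixed $\Lambda$ with probability tending to $1$.

Consider first a minimal exponential family with sufficient statistic $R$ and natural parameter space $\R^d$. Suppose that its log-normalizer has bounded second and third derivatives, as for the Gaussian location, Bernoulli and multinomial families. Assumption \ref{AssPost} follows from $\hat\theta\to\theta_0$. The vector $g_i=\frac1n\sum_jR(X_j)-R(X_i)$ does not depend on $\theta$, so Assumption \ref{AssNoise} follows from the law of large numbers.

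Consider next logistic regression with bounded covariates whose second moment matrix is nonsingular. Assumption \ref{AssPost} holds for the same reason, and the $g_i$ are bounded and Lipschitz. Conditioning on the covariate shows that, at every $\theta$, the population covariance of the score dominates the Fisher information at $\theta_0$. Logistic functions of linear forms are a bounded VC-subgraph class. Hence $\Sigma(\theta)$ converges to this covariance uniformly in $\theta$.

\subsection{The Upper Bound in Theorem \ref{ThmHigh}}\label{AppConst}

This is a routine comparison with a linear chain, valid for every $d\ge1$. Take $m\equiv n$, so that $s=h$. Let $h$ be small and $hT\ge1$. Put $H=\Gamma\nabla^2V(0)$, which is conjugate to $\nabla^2\bar\ell(\hat\theta)$ by $\Gamma^{1/2}$. Define
\[
\bar Z_{t+1}=(I-hH)\bar Z_t+\sqrt{2h}\,\Gamma^{1/2}U_t+h\hat\xi_t,\qquad\bar Z_0=x,
\]
where $\hat\xi_t$ is $\xi$ evaluated at $\hat\theta$ with the minibatch of step $t$. Then $\sup_t\E|\bar Z_t|^4\le C\jb x^4$.

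Given the minibatches, both chains have Gaussian transitions with covariance $2h\Gamma$. At a state $z$, we have $|b(z)-Hz|^2\le C|z|^4/n$ and $\E|\xi-\hat\xi|^2\le C|z|^2/n$. The chain rule for relative entropy, with expectations taken along $\bar Z$, and Pinsker's inequality give
\[
\tv{K^T(x,\cdot)-\mathcal L(\bar Z_T)}\le C\jb x^2\sqrt{hT/n}.
\]

The variable $\bar Z_T$ is the sum of $(I-hH)^Tx$, a centered Gaussian, and an independent centered vector with second moment $O(h)$. The Gaussian has covariance $\nabla^2V(0)^{-1}+O(h+e^{-chT})$, which is at least $cI$. By a second-order expansion of its density, the last summand changes the law by $O(h)$ in total variation. With \eqref{EqLaplace}, we obtain
\[
e(x)=\tv{K^T(x,\cdot)-\pi}\le C(h+\lambda\jb x^2),\qquad\lambda=e^{-chT}+\sqrt{hT/n}.
\]
Since $\lambda\ge n^{-1/2}$, we have $\min(1,\lambda|x|^2)\le\lambda\min(|x|^2,\sqrt n|x|)$. So $\tpi(e)\le C(h+\lambda)$, by \eqref{EqDrift} and Lemma \ref{LemInv}(b).

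Choose $h=c\delta$ and $T=\lceil Ch^{-1}\log(1/\delta)\rceil$. For $\delta\ge n^{-1/2}\log n$ and large $n$, Lemma \ref{LemInv}(c) shows that this tuning is $\delta$-accurate from time $T$. Its cost is $nT\le C(n/\delta)\log(1/\delta)$.

\end{document}
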